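# Strong Convergence without Demiclosedness for Split Equality Equilibrium and Fixed Point Problems: An Inertial Method with Slowly Growing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split equality problems for generalized mixed equilibria and fixed points of multi-valued quasi-Bregman nonexpansive mappings. The variables lie in reflexive Banach spaces, and the functions generating the Bregman distances are Gâteaux differentiable, strongly coercive, and bounded and uniformly convex on bounded sets. We give an inertial Halpern-type method that converges strongly when the mappings are only fixed-point closed, so that demiclosedness is not required. The method never projects onto accumulated half-spaces. It stores some past iterates, whose number may tend to infinity as slowly as we please. We also prove that this growth is necessary for deterministic methods that combine their vectors linearly and accept arbitrary selections from the mapping. In an infinite-dimensional Hilbert space, every such method with bounded memory fails, even weakly, for some multi-valued nonexpansive mapping.

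*2020 Mathematics Subject Classification.* 47H04, 47H10, 47J25, 49J40, 90C60.

*Key words and phrases.* Inertial method; split equality problem; quasi-Bregman nonexpansive mapping; demiclosedness; generalized mixed equilibrium problem; limited memory.

## 1. INTRODUCTION

Equilibrium problems, in the form given by Blum and Oettli [5], include convex minimization and monotone variational inequalities. They often occur together with fixed point constraints and with a linear relation between two groups of variables. The split feasibility problem of Censor and Elfving [7] and the split equality problem of Moudafi [14] are the basic models for such a relation.

We first fix the terminology. Let $C$ be a nonempty closed convex subset of a reflexive real Banach space $X$. We write $N(C)$ for its nonempty subsets and $CB(C)$ for those that are also closed, bounded and convex. For $T:C\to N(C)$, put $F(T)=\{p:p\in Tp\}$.

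Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to X^*$, let
$$\Theta(x,y)=F(x,y)+\varphi(y)-\varphi(x)+\langle y-x,Bx\rangle. \tag{1.1}$$
The *generalized mixed equilibrium problem* asks for $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. Its solution set is $GMEP(\Theta)$. The bifunction $F$ satisfies **Condition A** if, for all $x,y,z\in C$:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
4. $F(x,\cdot)$ is convex and lower semicontinuous.

We call $\Theta$ *admissible* if $F$ satisfies Condition A, $\varphi$ is convex and lower semicontinuous, and $B$ is continuous and monotone. Then $\Theta$ also satisfies Condition A.

The *Bregman distance* of a Gâteaux differentiable convex function $f:X\to\mathbb R$ is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle.$$
It satisfies
$$D_f(p,u)+D_f(u,z)-D_f(p,z)=\langle p-u,\nabla f(z)-\nabla f(u)\rangle. \tag{1.2}$$
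We call such an $f$ *regular* if it is bounded on bounded sets, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and it is uniformly convex on bounded sets. The last condition means that, for all $R,t>0$,
$$\inf\Big\{f(a)+f(b)-2f\big(\tfrac{a+b}2\big):\ \|a\|,\|b\|\le R,\ \|a-b\|\ge t\Big\}>0.$$

**Definition 1.1.** Let $T:C\to N(C)$.

(a) $T$ is *quasi-Bregman nonexpansive* if $F(T)\neq\emptyset$ and $D_f(p,y)\le D_f(p,x)$ for all $p\in F(T)$, $x\in C$ and $y\in Tx$. In a Hilbert space with $f=\frac12\|\cdot\|^2$, we say *quasi-nonexpansive*.

(b) $I-T$ is *demiclosed at zero* if $y_n\in Tx_n$, $x_n\rightharpoonup x$ and $x_n-y_n\to0$ imply $x\in F(T)$.

(c) $T$ is *fixed-point closed* if $y_n\in Tx_n$, $x_n\to x$ and $y_n\to x$ imply $x\in F(T)$.

In [24], property (a) is formulated with a Hausdorff-type distance and the condition $Tp=\{p\}$ on $F(T)$. We take as the definition the inequality used in the proof there; see [24, (3.9)]. The term in (c) comes from [2]. Property (c) follows from (b), and it holds for every mapping with closed graph. In contrast, (b) can fail for continuous single-valued quasi-nonexpansive mappings and for multi-valued nonexpansive ones (Section 5).

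Now let $C\subset E_1$ and $Q\subset E_2$, and let $S:E_1\to E$ and $K:E_2\to E$ be bounded linear operators. For $i$ in an index set $\mathcal I$, consider $T_i:C\to N(C)$, $G_i:Q\to N(Q)$, and admissible bifunctions $\Theta_{1,i}$ on $C$ and $\Theta_{2,i}$ on $Q$. Put
$$\Omega_1=\bigcap_{i\in\mathcal I}\big(F(T_i)\cap GMEP(\Theta_{1,i})\big),\qquad \Omega_2=\bigcap_{i\in\mathcal I}\big(F(G_i)\cap GMEP(\Theta_{2,i})\big).$$
The problem is to find a point of
$$\Omega=\{(x,y)\in\Omega_1\times\Omega_2:\ Sx=Ky\}. \tag{1.3}$$
Zegeye, Sangago, Zegeye, Woldeamanuel and Kaelo recently obtained the following result.

**Theorem 1.1** ([24, Theorem 3.1]). *Let $E_1,E_2,E$ be reflexive, let $\mathcal I$ be finite and let $\Omega\ne\emptyset$. Let $f$ and $g$ be strongly coercive, strongly convex Legendre functions on $E_1$ and $E_2$ with strongly convex conjugates, bounded and uniformly Fréchet differentiable on bounded sets. Suppose that $T_i:C\to CB(C)$ and $G_i:Q\to CB(Q)$ are quasi-Bregman nonexpansive and that $I-T_i$ and $I-G_i$ are demiclosed at zero. Then, under the parameter conditions of [24], its inertial algorithm converges strongly to the Bregman projection of the anchor onto $\Omega$.*

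Demiclosedness is used there to identify weak cluster points. Methods of Haugazeau type, which project onto two half-spaces at each step, also rely on identifying weak cluster points [4, 8, 15].

The established way to avoid demiclosedness is the shrinking projection method of Takahashi, Takeuchi and Kubota [21]. Qin, Cho and Kang [19] applied it to closed quasi-$\phi$-nonexpansive mappings. Bauschke, Chen and Wang treated fixed-point closed mappings in Hilbert spaces [2] and for Bregman distances [3]. Nnakwe [17] used shrinking projections for a problem of the form (1.3), and Uba [22] recently gave an outer approximation scheme for countable families. A shrinking method retains every constraint it has generated, and at step $n$ it projects onto an intersection of about $n$ half-spaces.

**Question 1.** *Can demiclosedness in Theorem 1.1 be weakened to fixed-point closedness without projecting onto accumulated constraints? If so, how many vectors must the method store?*

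We answer the first part in Theorem 3.1. For regular $f,g$ and $\Omega\neq\emptyset$, it suffices to store some iterates and to average with one of them when a scalar test recommends it. The number stored may diverge arbitrarily slowly. Strong convexity and uniform Fréchet differentiability are not needed, and $\mathcal I$ may be countable.

Theorem 3.3 answers the second part for deterministic methods that form linear combinations of their vectors and accept an arbitrary element of $Tx$. In an infinite-dimensional Hilbert space, no such method with bounded memory works for all fixed-point closed quasi-nonexpansive mappings. To our knowledge, both the method and this memory threshold are new.

The anchoring and inertial steps go back to Halpern [11] and to Alvarez and Attouch [1], and our restriction on the inertia follows [24]. Attaching a lower bound to each iterate and improving it by averaging is related to Haugazeau's method [4] and to the quadratic averaging of Drusvyatskiy, Fazel and Roy [10]. The negative result uses a resisting oracle in the sense of Nemirovsky and Yudin [16]. Memory bounds of another kind, relating bits to queries in finite-dimensional optimization, are proved in [13].

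## 2. PRELIMINARIES

Let $h$ be a regular function on a reflexive space $X$, and write $D=D_h$. Then $h$ is continuous, and $\nabla h$ is bounded on bounded sets and norm-to-weak continuous [18]. Coercivity and strict convexity make $\nabla h:X\to X^*$ a bijection. Its inverse is $\nabla h^*$, where $h^*$ is the Fenchel conjugate.

**Lemma 2.1.** *Let $R,t>0$.*

(i) *There is $\delta>0$ such that $D(a,b)\ge\delta$ whenever $\min\{\|a\|,\|b\|\}\le R$ and $\|a-b\|\ge t$.*

(ii) *There is $\eta>0$ such that $\|b\|\le R$ and $\|\nabla h(a)-\nabla h(b)\|<\eta$ imply $\|a-b\|<t$.*

(iii) *For each $w\in X$ there is $\kappa>0$ with $\|p-w\|\le\kappa(1+D(p,w))$ for all $p\in X$.*

(iv) *For each $p\in X$, the set $\{z:D(p,z)\le R\}$ is bounded.*

(v) *If $\nabla h(b)=\sum_i\alpha_i\nabla h(v_i)$ is a finite convex combination, then*
$$D(p,b)=\sum_i\alpha_iD(p,v_i)-\sum_i\alpha_iD(b,v_i)\qquad(p\in X).$$

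*Proof.* (i) Convexity gives $D(a,b)\ge h(a)+h(b)-2h(\frac{a+b}2)$. This settles the case where both points have norm at most $R+t$. For $c$ on the segment $[a,b]$, (1.2) and monotonicity of $\nabla h$ give $D(a,b)\ge D(a,c)+D(c,b)$. The general case follows by taking $c$ at distance $t$ from an endpoint of norm at most $R$.

(ii), (iii) If $\|b\|\le R$ and $\|a-b\|\ge t$, then (i) and convexity of $D(\cdot,b)$ give
$$\frac\delta t\|a-b\|\le D(a,b)\le\langle a-b,\nabla h(a)-\nabla h(b)\rangle.$$
This proves (ii) with $\eta=\delta/t$. Taking $b=w$ and $t=1$ proves (iii) with $\kappa=\max\{1,1/\delta\}$.

(iv) The inequality $D(p+e,z)\ge0$ for $\|e\|\le1$ gives
$$\|\nabla h(z)\|\le D(p,z)+\sup_{\|e\|\le1}\big(h(p+e)-h(p)\big).$$
Now use $h(z)\le h(0)+\|z\|\,\|\nabla h(z)\|$ and strong coercivity.

(v) Apply (1.2) to $p,b,v_i$, multiply by $\alpha_i$ and sum. □

**Lemma 2.2** (see [6]). *Let $C$ be nonempty, closed and convex. For each $x\in X$, the function $D(\cdot,x)$ has a unique minimizer $P_C^hx$ on $C$, and*
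$$D(p,P_C^hx)+D(P_C^hx,x)\le D(p,x)\qquad(p\in C).$$

**Lemma 2.3.** *If $T:C\to N(C)$ is quasi-Bregman nonexpansive, then $F(T)$ is closed and convex.*

*Proof.* We have
$$F(T)=\{p\in C:\ D(p,y)\le D(p,x)\text{ for all }x\in C,\ y\in Tx\},$$
where the inclusion from right to left follows by taking $x=p$. Each inequality is affine and continuous in $p$. □

**Lemma 2.4** ([9, 20]; see also [24, Lemma 2.6]). *Let $\Theta$ be admissible on $C$. For $r>0$ and $x\in X$, there is a unique $z=R_\Theta^rx\in C$ such that*
$$\Theta(z,y)+\tfrac1r\langle y-z,\nabla h(z)-\nabla h(x)\rangle\ge0\qquad(y\in C).$$
*The set $GMEP(\Theta)$ is closed and convex, and $D(p,R^r_\Theta x)\le D(p,x)$ for each of its points $p$.*

**Lemma 2.5.** *If $\Theta$ is admissible, $\inf_n r_n>0$, $x_n\to x$ and $z_n=R_\Theta^{r_n}x_n\to x$, then $x\in GMEP(\Theta)$.*

*Proof.* For $y\in C$, monotonicity of $\Theta$ and norm-to-weak continuity of $\nabla h$ give
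$$\Theta(y,z_n)\le r_n^{-1}\langle y-z_n,\nabla h(z_n)-\nabla h(x_n)\rangle\to0.$$
Hence $\Theta(y,x)\le0$ for every $y\in C$. With $y_t=x+t(y-x)$ and $0<t<1$, we obtain
$$0=\Theta(y_t,y_t)\le t\Theta(y_t,y)+(1-t)\Theta(y_t,x)\le t\Theta(y_t,y).$$
Divide by $t$ and let $t\downarrow0$. □

## 3. MAIN RESULTS

### 3.1. The algorithm and its convergence

**Assumptions**

- **(B1)** $E_1,E_2$ are reflexive real Banach spaces with regular functions $f,g$, and $C\subset E_1$, $Q\subset E_2$ are nonempty, closed and convex. The operators $S,K$ are bounded and linear, with values in a real Banach space $E$.
- **(B2)** $\mathcal I=\{1,\dots,N\}$ or $\mathcal I=\{1,2,\dots\}$. The mappings $T_i:C\to N(C)$ and $G_i:Q\to N(Q)$ are fixed-point closed and quasi-Bregman nonexpansive with respect to $f$ and $g$, respectively.
- **(B3)** The bifunctions $\Theta_{1,i},\Theta_{2,i}$ are admissible, and $\Omega\ne\emptyset$.
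- **(B4)** $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, $0\le\chi_n\le\lambda_n$ and $\chi_n/\lambda_n\to0$.
- **(B5)** Let $\mathcal I'=\{0\}\cup\{2i-1,2i:i\in\mathcal I\}$. For each $n$, the weights $\alpha_{i,n}\ge0$, $i\in\mathcal I'$, have finite support and sum $1$. For each $i\in\mathcal I'$, $\alpha_{i,n}/\lambda_n\to\infty$.
- **(B6)** $\{M_n\}$ is a nondecreasing sequence of nonnegative integers with $M_n\to\infty$.

Equip $X=E_1\times E_2$ with the norm $(\|x\|^2+\|y\|^2)^{1/2}$, and put
$$h(x,y)=f(x)+g(y),\qquad D=D_h,\qquad A(x,y)=Sx-Ky.$$
The function $h$ is regular, and $\nabla h$, $\nabla h^*$ and $P^h_{C\times Q}$ act separately on the two components. Fix $r_0>0$ and define, on $C\times Q$,
$$U_0u=\{u\},\qquad U_{2i-1}(x,y)=T_ix\times G_iy,\qquad U_{2i}(x,y)=\{(R^r_{\Theta_{1,i}}x,R^r_{\Theta_{2,i}}y):r\ge r_0\}.$$
By Lemmas 2.3 and 2.4, $\Omega$ is closed and convex. Moreover,
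$$D(p,v)\le D(p,u)\qquad(p\in\Omega,\ u\in C\times Q,\ v\in U_iu). \tag{3.1}$$

**Algorithm 3.1**

**Initialization.** Choose $w,z_0,z_1\in X$, and $\kappa$ as in Lemma 2.1(iii). Set
$$p_0=\nabla h^*(2\nabla h(w)-\nabla h(z_1)),\qquad s_1=D(p_0,w)-\tfrac12D(p_0,z_1),\qquad k_1=0.$$
At iteration $n$, the memory consists of the pairs $(c_j,\ell_j)\in X\times\mathbb R$, $1\le j\le k_n$.

**Step 1.** Choose $\sigma_n\ge0$ with $\kappa\sigma_n\|\nabla h(z_n)-\nabla h(z_{n-1})\|\le\chi_n$, and compute
$$a_n=\nabla h^*\Big(\lambda_n\nabla h(w)+(1-\lambda_n)\nabla h(z_n)+\sigma_n\big(\nabla h(z_n)-\nabla h(z_{n-1})\big)\Big).$$

**Step 2.** Choose $\xi_n\in E^*$ with $\|\xi_n\|=\|Aa_n\|$ and $\langle Aa_n,\xi_n\rangle=\|Aa_n\|^2$. Let $\gamma_n$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $d_n=\nabla h^*(\nabla h(a_n)-\gamma_nA^*\xi_n)$ satisfies
$$\langle Ad_n,\xi_n\rangle\ge\tfrac12\|Aa_n\|^2. \tag{3.2}$$

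**Step 3.** Put $u_n=P^h_{C\times Q}d_n$. For each $i$ with $\alpha_{i,n}>0$, take any $v_{i,n}\in U_iu_n$. Compute
$$b_n=\nabla h^*\Big(\sum_i\alpha_{i,n}\nabla h(v_{i,n})\Big).$$

**Step 4.** Compute the numbers
$$\begin{aligned}
\beta_n&=\tfrac12(\lambda_n-\chi_n)D(a_n,w)-\tfrac12(\lambda_n+\chi_n)s_n-\chi_n,\\
\omega_n&=\tfrac12\gamma_n\|Aa_n\|^2+D(d_n,a_n)+D(u_n,d_n)+\sum_i\alpha_{i,n}D(b_n,v_{i,n}),\\
t_n&=s_n+\beta_n+\tfrac12\omega_n.
\end{aligned}$$

**Step 5.** For $1\le j\le k_n$, compute
$$b_{n,j}=\nabla h^*\big(\tfrac12\nabla h(b_n)+\tfrac12\nabla h(c_j)\big),\qquad t_{n,j}=\frac{t_n+\ell_j}2+\frac{D(b_{n,j},b_n)+D(b_{n,j},c_j)}4.$$
Among $(b_n,t_n)$ and the pairs $(b_{n,j},t_{n,j})$, let $(z_{n+1},s_{n+1})$ be the first with the largest second entry.

**Step 6.** If $k_n<M_n$ and
$$s_{n+1}\le s_n+\frac{\lambda_n}{k_n+1}, \tag{3.3}$$
store $(c_{k_n+1},\ell_{k_n+1})=(b_n,t_n)$ and set $k_{n+1}=k_n+1$. Otherwise set $k_{n+1}=k_n$. Return to Step 1 with $n+1$ in place of $n$.

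**Remark 3.1.** The search in Step 2 terminates. If $Aa_n=0$, then $\gamma_n=1$. Otherwise (3.2) holds as soon as $\|A\|\,\|d_n-a_n\|\le\frac12\|Aa_n\|$, and Lemma 2.1(ii) guarantees this for all small step sizes. No operator norm has to be known. If $f,g$ are strongly convex with constant $\mu$, one may take $\kappa=(2\mu)^{-1/2}$.

Call a pair $(z,s)\in X\times\mathbb R$ *valid* if
$$D(p,z)\le2\big(D(p,w)-s\big)\qquad\text{for all }p\in\Omega. \tag{3.4}$$
Put $\bar p=P_\Omega^hw$, $s^*=D(\bar p,w)$ and $\Lambda=s^*+1$. Every valid pair satisfies $s\le s^*$.

**Lemma 3.1.** *Under (B1)–(B6), the pairs $(z_n,s_n)$, $(b_n,t_n)$ and $(c_j,\ell_j)$ are valid. The sequences $\{s_n\}$, $\{z_n\}$, $\{a_n\}$ and $\{b_n\}$ are bounded, and $\beta_n\ge-\Lambda\lambda_n$.*

*Proof.* Up to a constant, $2D(p,w)-D(p,z_1)$ equals $h(p)-\langle p,2\nabla h(w)-\nabla h(z_1)\rangle$. It is therefore minimized at $p_0$, so $(z_1,s_1)$ is valid.

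Suppose that $(z_n,s_n)$ and all pairs stored before iteration $n$ are valid. Fix $p\in\Omega$ and put $\Delta=D(p,w)-s_n\ge0$. Let $e_n=\sigma_n(\nabla h(z_n)-\nabla h(z_{n-1}))$. Step 1 and (1.2) give
$$D(p,a_n)=(1-\lambda_n)\big[D(p,z_n)-D(a_n,z_n)\big]+\lambda_n\big[D(p,w)-D(a_n,w)\big]-\langle p-a_n,e_n\rangle.$$
By Lemma 2.1(iii) and the choice of $\sigma_n$,
$$|\langle p-a_n,e_n\rangle|\le\chi_n\big(2+D(p,w)+D(a_n,w)\big).$$
Since $D(p,z_n)\le2\Delta$ and $\chi_n\le\lambda_n$, it follows that
$$D(p,a_n)\le(2-\lambda_n+\chi_n)\Delta-2\beta_n\le2\Delta-2\beta_n. \tag{3.5}$$
Next, $Ap=0$, (1.2) and (3.2) yield
$$D(p,d_n)=D(p,a_n)-D(d_n,a_n)-\gamma_n\langle Ad_n,\xi_n\rangle\le D(p,a_n)-D(d_n,a_n)-\tfrac12\gamma_n\|Aa_n\|^2.$$
Combining this with Lemma 2.2, Lemma 2.1(v) and (3.1), we obtain
$$D(p,b_n)\le D(p,a_n)-\omega_n\le2\big(D(p,w)-t_n\big). \tag{3.6}$$
Thus $(b_n,t_n)$ is valid. Lemma 2.1(v) also gives
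$$\begin{aligned}
D(p,b_{n,j})&=\tfrac12\big[D(p,b_n)+D(p,c_j)\big]-\tfrac12\big[D(b_{n,j},b_n)+D(b_{n,j},c_j)\big]\\
&\le2\big(D(p,w)-t_{n,j}\big).
\end{aligned}$$
Hence $(z_{n+1},s_{n+1})$ is valid, which completes the induction.

In particular $s_n\le s^*$, so $\beta_n\ge-\Lambda\lambda_n$. Put $L=\max\{1,-s_1\}$. If $s_n\ge-L$, then
$$s_{n+1}\ge s_n+\beta_n\ge\Big(1-\frac{\lambda_n+\chi_n}2\Big)s_n-\chi_n\ge-L.$$
By (3.4)–(3.6), the numbers $D(\bar p,z_n)$, $D(\bar p,a_n)$ and $D(\bar p,b_n)$ are therefore at most $2(s^*+L)$. Lemma 2.1(iv) completes the proof. □

**Theorem 3.1.** *Suppose that (B1)–(B6) hold. For every choice of the elements $v_{i,n}$, the sequence $\{z_n\}$ of Algorithm 3.1 converges strongly to $P_\Omega^hw$. At most $M_n$ pairs are stored during the first $n$ iterations.*

*Proof.* The bound on the memory follows from Step 6. We prove convergence in four parts.

*Part 1: infinitely many pairs are stored.* Otherwise $k_n=k<M_n$ for some $k$ and all large $n$. Then $s_{n+1}>s_n+\lambda_n/(k+1)$ for all large $n$. This contradicts $s_n\le s^*$ and $\sum\lambda_n=\infty$.

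Let $n_j$ be the iteration at which $(c_j,\ell_j)$ is stored. For $n=n_j$, Lemma 3.1 and (3.3) give
$$s_n-\Lambda\lambda_n\le s_n+\beta_n\le s_n+\beta_n+\tfrac12\omega_n=\ell_j\le s_{n+1}\le s_n+\lambda_n/j.$$
With $\varepsilon_j=(\Lambda+1)\lambda_{n_j}\to0$, we conclude that
$$\omega_{n_j}\le2\varepsilon_j,\qquad s_{n_j+1}\le\ell_j+\varepsilon_j,\qquad|s_{n_j}-\ell_j|\le\varepsilon_j,\qquad\frac{\beta_{n_j}}{\lambda_{n_j}}\le\frac1j. \tag{3.7}$$

*Part 2: the stored points converge strongly.* Let $i<j$. The pair $(c_i,\ell_i)$ is used in Step 5 of iteration $n_j$, so $t_{n_j,i}\le s_{n_j+1}\le\ell_j+\varepsilon_j$. Since $(b_{n_j},t_{n_j})=(c_j,\ell_j)$, this gives
$$0\le D(b_{n_j,i},c_j)+D(b_{n_j,i},c_i)\le2(\ell_j-\ell_i)+4\varepsilon_j. \tag{3.8}$$
Thus $\liminf_j\ell_j\ge\ell_i$ for every $i$, and hence $\ell_j\to\ell:=\sup_i\ell_i\le s^*$. The right side of (3.8) now tends to zero as $i,j\to\infty$. Since $\{c_j\}$ is bounded, Lemma 2.1(i) shows that it is a Cauchy sequence. Let $c$ be its limit.

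*Part 3: $c\in\Omega$ and $\ell=s^*$.* All limits in this part are taken along $n=n_j$. By (3.7) and (B5), for every $i\in\mathcal I'$,
$$D(b_n,v_{i,n})\le\omega_n/\alpha_{i,n}\to0,\qquad D(u_n,d_n)\to0,\qquad D(d_n,a_n)\to0.$$
We have $b_n\to c$ and $v_{0,n}=u_n$. Repeated use of Lemma 2.1(i) shows that $v_{i,n}$, $u_n$, $d_n$ and $a_n$ all converge strongly to $c$. Fixed-point closedness and Lemma 2.5 give $c\in\Omega_1\times\Omega_2$.

Suppose that $Ac\ne0$. Then $\|Aa_n\|$ is eventually bounded away from zero, while $a_n$ and $\xi_n$ are bounded. By Remark 3.1 and Lemma 2.1(ii), there is $\gamma\in(0,1]$ such that every step size at most $\gamma$ satisfies (3.2) for all large $j$. Hence $\gamma_n\ge\gamma/2$, which contradicts $\gamma_n\|Aa_n\|^2\le2\omega_n\to0$. Therefore $c\in\Omega$.

Since $\chi_n/\lambda_n\to0$, $a_n\to c$ and $s_n\to\ell$, we have
$$\beta_n/\lambda_n\to\tfrac12\big(D(c,w)-\ell\big).$$
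The last inequality in (3.7) now gives $s^*\le D(c,w)\le\ell\le s^*$.

*Part 4: the whole sequence converges.* Fix $j$. For every $n>n_j$, Step 5 gives
$$s_{n+1}\ge\tfrac12(t_n+\ell_j)\ge\tfrac12(s_n+\ell_j-\Lambda\lambda_n).$$
As $\{s_n\}$ is bounded, this implies $\liminf_ns_n\ge\ell_j$. Letting $j\to\infty$, we obtain $s_n\to s^*$. By validity,
$$D(\bar p,z_n)\le2(s^*-s_n)\to0,$$
and Lemma 2.1(i) gives $z_n\to\bar p$. □

Strongly convex functions are uniformly convex, and demiclosedness implies fixed-point closedness. Hence Theorem 3.1 covers all problems in Theorem 1.1.

On a smooth, uniformly convex space, the function $\frac12\|\cdot\|^2$ is regular [23], and its gradient is the normalized duality mapping. The mappings of Definition 1.1(a) are then called quasi-$\phi$-nonexpansive. We obtain the following special case.

**Theorem 3.2.** *Let $E_1,E_2$ be smooth, uniformly convex Banach spaces, let $f$ and $g$ be half the squared norms, and let $C,Q,S,K$ be as in (B1). Let the countably many mappings $T_i,G_i$ be fixed-point closed and quasi-$\phi$-nonexpansive. If (B3)–(B6) hold, then Algorithm 3.1 converges strongly to the generalized projection $P^h_\Omega w$.*

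### 3.2. Bounded memory is not sufficient

Let $H$ be an infinite-dimensional real Hilbert space. We consider the simplest case of (1.3), the search for a fixed point of one mapping $T:H\to CB(H)$.

**Definition 3.1.** A *span method* is a deterministic rule that produces finite-dimensional linear subspaces $V_n\subset H$ and points $x_n\in V_n$, with $V_1$ and $x_1$ fixed in advance. At stage $n$ it receives an element $y_n\in Tx_n$, which it does not choose. It then selects
$$V_{n+1}\subset V_n+\mathbb Ry_n,\qquad x_{n+1}\in V_{n+1}.$$
These selections may depend in any way on $y_1,\dots,y_n$, but they depend on $T$ only through these vectors. The approximation reported at stage $n$ belongs to $V_n$.

The number $\dim V_n$ measures the vector memory. We impose no restriction on the coefficients, on the number of stored scalars, or on the work between evaluations.

The proof uses a game for two players. Fix an integer $d\ge1$, and call an affine subspace of dimension at most $d$ a *flat*. At a flat $W$, the first player chooses a point $c$. The second replies with a flat $W'$ such that
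$$c\in W'\subset\operatorname{aff}(W\cup\{c\}),$$
and play continues from $W'$.

For $z\in H$, call $c$ a *$z$-move* at $W$ if
$$c\notin W\qquad\text{and}\qquad\langle z-c,x-c\rangle=0\quad(x\in W). \tag{3.9}$$
Such a point is closer to $z$ than every point of $W$, and it is the point of $W'$ nearest to $z$.

We say that $W$ *holds* a unit vector $e$ if $\|P_{W-W}e\|^2>\frac12$, where $P_{W-W}$ is the orthogonal projection onto the direction space of $W$. This projection has trace at most $d$, so no flat holds $2d$ orthonormal vectors.

**Lemma 3.2.** *Let $k\ge0$, let $W_0$ be a flat, let $z\notin W_0$, and let $G$ be an infinite-dimensional closed linear subspace of $H$. Starting from $W_0$, the first player has a strategy of $z$-moves in $z+\operatorname{span}(W_0-z)+G$ under which every play has one of two outcomes:*

(a) *it reaches a flat that holds $k$ orthonormal vectors of $G$, and stops;*

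(b) *it is infinite, and the sequence of moves has no strongly convergent subsequence.*

*Proof.* For $k=0$, outcome (a) holds at once. Assume the assertion for $k$ and all $W_0,z,G$. We prove it for $k+1$.

After translating and scaling, we may suppose that $z=0$ and $\operatorname{dist}(0,W_0)=1$. Let $W$ be a flat with least-norm point $c$ and $r=\|c\|>0$. For a unit vector $v\perp\operatorname{span}W$ and $0<\theta<\pi/2$, put
$$c(\theta,v)=(\cos^2\theta)\,c+(r\sin\theta\cos\theta)\,v.$$
For $x\in W$ we have $\langle x,c(\theta,v)\rangle=r^2\cos^2\theta=\|c(\theta,v)\|^2$. Thus $c(\theta,v)$ is a $0$-move at $W$, and
$$\|c(\theta,v)\|=r\cos\theta,\qquad\|c(\theta,v)-c\|=r\sin\theta. \tag{3.10}$$

*The strategy.* We divide the play into rounds $l=1,2,\dots$, and group consecutive rounds into blocks $i=1,2,\dots$. Put $\theta_l=1/(100l)$, and let $q_l$ be the least-norm point of the flat at the start of round $l$.

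At the start of block $i$, choose a unit vector $e_i\in G$ orthogonal to $e_1,\dots,e_{i-1}$ and to the linear span of the current flat. The block ends after its first round $l$ with $\langle q_{l+1},e_i\rangle\ge\frac15$. Each round has two phases.

*Phase 1.* Skip this phase if the current flat $W$ does not hold $e_i$. Otherwise choose a unit vector $v\in G$ orthogonal to $\operatorname{span}W$, and set
$$z'=c(\theta_l^2,v),\qquad G'=G\cap\{e_i,z'\}^\perp.$$
The point $z'$ is not played. As long as the current flat holds $e_i$, follow the strategy given by the induction hypothesis for $W,z',G'$.

All moves and flats of this auxiliary play lie in
$$z'+\operatorname{span}(W-z')+G'\subset z'+\{z'\}^\perp.$$
Its $z'$-moves are therefore also $0$-moves. They have norm at least $\|z'\|=\|q_l\|\cos(\theta_l^2)$. Their distance from $z'$ is at most $\|q_l-z'\|\le\theta_l^2$, so they lie within $2\theta_l^2$ of $q_l$.

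There are three possibilities.

- The auxiliary play reaches a flat that holds $e_i$ and also $k$ orthonormal vectors of $G'$. Then (a) holds for $k+1$.
- The auxiliary play continues forever. Then (b) holds by the induction hypothesis.
- It reaches a flat that does not hold $e_i$. Then we pass to Phase 2.

*Phase 2.* The current flat $W$ does not hold $e_i$, and its least-norm point $c$ satisfies $\|c-q_l\|\le2\theta_l^2$. Let $v$ be the normalized component of $e_i$ orthogonal to $\operatorname{span}W$. Play $q_{l+1}=c(\theta_l,v)$. The reply ends the round.

In both phases, all moves remain in $\operatorname{span}W_0+G$.

*Phase 2 is well defined and advances along $e_i$.* By (3.10) and the bound in Phase 1, all least-norm points have norm at most $1$ and at least
$$\prod_l\cos(\theta_l)\cos(\theta_l^2)\ge1-\sum_l\theta_l^2>\tfrac12.$$
Suppose that $0\le\langle q_l,e_i\rangle<\frac15$, as is the case in the first round of block $i$. In Phase 2 we then have $|\langle c,e_i\rangle|\le\frac14\le\frac r2$, where $r=\|c\|$. Since $\operatorname{span}W$ is the orthogonal sum of $W-W$ and $\mathbb Rc$,
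$$\operatorname{dist}(e_i,\operatorname{span}W)^2=1-\|P_{W-W}e_i\|^2-\frac{\langle c,e_i\rangle^2}{r^2}\ge\frac14.$$
Thus $v$ exists and $\langle v,e_i\rangle\ge\frac12$. Using $\theta_l\le1/100$, we obtain
$$\langle q_{l+1}-q_l,e_i\rangle\ge\tfrac14\sin\theta_l\cos\theta_l-\tfrac14\theta_l^2-2\theta_l^2\ge\tfrac15\theta_l. \tag{3.11}$$
Hence the supposition persists until the block ends. Moreover,
$$\|y-q_l\|\le\theta_l+2\theta_l^2\le2\theta_l\quad\text{for every move }y\text{ of round }l. \tag{3.12}$$

*The case where every round ends.* Since $\sum\theta_l=\infty$, (3.11) shows that every block ends. Let round $l$ belong to block $i+1$, and let $l_0$ be the first round of that block. Then $\langle q_{l_0},e_i\rangle\ge\frac15$ and $\langle q_{l_0},e_{i+1}\rangle=0$. By (3.11) and (3.12),
$$\|q_l-q_{l_0}\|\le2\sum_{l_0\le j<l}\theta_j\le10\langle q_l,e_{i+1}\rangle.$$
Consequently,
$$\langle q_l,e_i+10e_{i+1}\rangle\ge\tfrac15.$$
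As $l\to\infty$, also $i\to\infty$, and $e_i+10e_{i+1}\rightharpoonup0$. Therefore $\{q_l\}$ has no strongly convergent subsequence. Each round contains finitely many moves, so (3.12) gives (b). □

**Theorem 3.3.** *For every span method in $H$ with $\sup_n\dim V_n<\infty$, there are a mapping $T:H\to CB(H)$, selections $y_n\in Tx_n$, a point $q$ and a unit vector $e$ such that:*

(i) *$T$ is nonexpansive for the Hausdorff metric of the norm, quasi-nonexpansive and fixed-point closed, with $F(T)=Tq=\{q\}$;*

(ii) *$\langle q,e\rangle=1$, whereas $V_n\subset\{e\}^\perp$ for every $n$.*

*In particular, no subsequence of the approximations converges to a fixed point, even weakly.*

*Proof.* Let $m$ bound $\dim V_n$ in all runs, and put $d=m+1$. Choose orthonormal vectors $z,e$ orthogonal to $V_1$. Apply Lemma 3.2 with $k=2d$, $G=\{e\}^\perp$ and initial flat $W_1=V_1$.

At stage $n$, give the method the move $y_n$ prescribed at $W_n$. When it has selected $V_{n+1}$, let the second player reply with
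$$W_{n+1}=V_{n+1}+\mathbb Ry_n.$$
This reply is allowed, because $W_n$ is a linear subspace containing $V_n$ and $\operatorname{aff}(W_n\cup\{y_n\})=W_n+\mathbb Ry_n$. Outcome (a) is impossible. Hence $\{y_n\}$ has no strongly convergent subsequence. All the $y_n$ and $V_n$ lie in $\{e\}^\perp$, so (ii) holds for $q=z+e$.

By (3.9), $y_n\ne x_n$ and
$$\|x-q\|^2=\|y_n-q\|^2+\|x-y_n\|^2\qquad(x\in W_n). \tag{3.13}$$
Taking $x=0$ shows that $\{y_n\}$ is bounded. Define
$$\rho(x)=\max\Big\{0,\ \sup_n\big(\|y_n-q\|-\|x-x_n\|\big)\Big\},\qquad Tx=\{y:\|y-q\|\le\rho(x)\}.$$
The function $\rho$ is $1$-Lipschitz, so $T$ is nonexpansive. Also $\rho(x_n)\ge\|y_n-q\|$, so $y_n\in Tx_n$. Thus the run just constructed is a run of the method on $T$.

For every $x\in H$,
$$\begin{aligned}
\|x-q\|-\big(\|y_n-q\|-\|x-x_n\|\big)={}&\big[\|x-q\|+\|x_n-x\|-\|x_n-q\|\big]\\
&+\big[\|x_n-q\|-\|y_n-q\|\big].
\end{aligned}$$
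The first bracket is nonnegative, and the second is positive by (3.13). Hence $\rho(x)\le\|x-q\|$.

Suppose that equality holds at some $x\ne q$. Then both brackets tend to zero along a subsequence. Along it, the second bracket and (3.13) show that $x_n$ is bounded and $x_n-y_n\to0$. The first gives
$$\|x-q\|\,\|x_n-x\|-\langle x-q,x_n-x\rangle\to0,$$
and therefore
$$x_n-x-\frac{\|x_n-x\|}{\|x-q\|}(x-q)\to0.$$
A further subsequence of $x_n$, and hence of $y_n$, converges strongly. This is a contradiction.

Thus $\operatorname{dist}(x,Tx)=\|x-q\|-\rho(x)$ is continuous and vanishes only at $q$. This proves the remaining assertions in (i). □

**Corollary 3.1.** *Let $\{m_n\}$ be a nondecreasing sequence of integers with $m_n\ge3$. The following are equivalent.*

(i) *Some span method in $H$ with $\dim V_n\le m_n$ converges strongly to a fixed point for every fixed-point closed quasi-nonexpansive $T:H\to CB(H)$ and all selections.*

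(ii) *The same holds with weak convergence.*

(iii) *$m_n\to\infty$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.3.

Assume (iii). Apply Theorem 3.1 with $E_1=C=H$, $E_2=E=\mathbb R$, $Q=\{0\}$, $S=0$, $K=0$, $N=1$, $T_1=T$, $G_1=I$, zero bifunctions and half the squared norms. Take all second components equal to zero, fix the parameters by a deterministic rule, and put $M_n=m_n-3$. Then $u_n=a_n$, and Algorithm 3.1 is a span method with
$$V_n=\operatorname{span}\{w,z_{n-1},z_n,c_1,\dots,c_{k_n}\}.\qquad\square$$

**Remark 3.2.** For the same data, the algorithm of [24] is a span method with $\dim V_n\le3$, since it keeps only the anchor and two iterates. Hence Theorem 1.1 becomes false if demiclosedness is replaced by fixed-point closedness and the algorithm is left unchanged. Theorem 3.3 also applies to Mann, Ishikawa, Halpern and Haugazeau iterations on $H$, with any fixed number of inertial terms and any adaptive deterministic coefficients.

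**Remark 3.3.** If the points $x_n$ in Theorem 3.3 are distinct, put $T_0x_n=y_n$ and $T_0x=q$ elsewhere. The method then also fails for $T_0$, which is single-valued, quasi-nonexpansive and fixed-point closed. We claim no lower bound for single-valued mappings evaluated repeatedly at the same point, or for methods outside Definition 3.1.

## 4. APPLICATIONS

In this section $E_1,E_2$ are Hilbert spaces and $f,g$ are half the squared norms. We describe three kinds of constraint on a Hilbert space $H$, and assume that each constraint set is nonempty.

### 4.1. Multi-valued nonexpansive mappings

Let $T:H\to CB(H)$ be nonexpansive for the Hausdorff metric, with $Tp=\{p\}$ on $F(T)$. Then $T$ is quasi-nonexpansive. It is fixed-point closed because $x\mapsto\operatorname{dist}(x,Tx)$ is continuous. Its values need not be compact.

### 4.2. Pseudomonotone variational inequalities

Let $Y\subset H$ be closed and convex. Let $B:H\to H$ be $L$-Lipschitz and pseudomonotone on $Y$, meaning that $\langle Bp,y-p\rangle\ge0$ implies $\langle By,y-p\rangle\ge0$ for $p,y\in Y$. Write $VI(Y,B)$ for the set of $p\in Y$ with $\langle Bp,y-p\rangle\ge0$ for all $y\in Y$.

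For $\tau>0$ with $\tau L<1$, consider Korpelevich's mapping [12],
$$Tx=P_Y(x-\tau By),\qquad y=P_Y(x-\tau Bx).$$
For $p\in VI(Y,B)$, the two projection inequalities and $\langle By,y-p\rangle\ge0$ give
$$\begin{aligned}
\|Tx-p\|^2&\le\|x-p\|^2-\|x-y\|^2-\|y-Tx\|^2+2\tau\langle Bx-By,Tx-y\rangle\\
&\le\|x-p\|^2-(1-\tau^2L^2)\|x-y\|^2.
\end{aligned}$$
Thus $Tx=x$ holds exactly when $y=x$, that is, when $x\in VI(Y,B)$. The mapping $T$ is quasi-nonexpansive and continuous. No weak continuity of $B$ is needed.

### 4.3. Multiple-sets split equality feasibility

Let $\psi:H\to\mathbb R$ be continuous and convex. Put $Tx=\{x\}$ if $\psi(x)\le0$, and otherwise
$$Tx=\Big\{x-\frac{\psi(x)}{\|\xi\|^2}\,\xi:\ \xi\in\partial\psi(x)\Big\}.$$
Each of these points is the projection of $x$ onto a half-space containing $F(T)=\{\psi\le0\}$, so $T$ is quasi-nonexpansive. Since $\partial\psi$ is locally bounded, $x_n\to x$ and $y_n\to x$ with $y_n\in Tx_n$ force $\max\{\psi(x_n),0\}\to0$. Hence $T$ is fixed-point closed; compare [2]. The subdifferential need not be bounded on bounded sets.

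Theorem 3.1, with $C=E_1$, $Q=E_2$ and zero bifunctions, now gives the following result.

**Corollary 4.1.** *Let $C_i\subset E_1$ and $Q_i\subset E_2$, $i\in\mathcal I$, be countably many constraint sets of the three kinds above, with associated mappings $T_i$ and $G_i$. Suppose that*
$$\Omega=\Big\{(x,y)\in\bigcap_iC_i\times\bigcap_iQ_i:\ Sx=Ky\Big\}\neq\emptyset.$$
*If (B4)–(B6) hold, then Algorithm 3.1 converges strongly to the point of $\Omega$ nearest to $w$.*

## 5. AN EXAMPLE

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $j\ge1$, put $y_j=(e_0+e_j)/\sqrt2$, and define
$$\rho(x)=\sup_{j\ge1}\Big(1-\frac1j\Big)|\langle x,y_j\rangle|,\qquad Tx=\{y:\|y\|\le\rho(x)\}.$$
For $x\ne0$, each term in the supremum is smaller than $\|x\|$, and the terms converge to $|\langle x,e_0\rangle|/\sqrt2<\|x\|$. Hence $\rho(x)<\|x\|$. Since $\rho$ is $1$-Lipschitz, $T$ is nonexpansive, and $F(T)=T0=\{0\}$. However,
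$$\operatorname{dist}(y_j,Ty_j)\le\frac1j,\qquad y_j\rightharpoonup\frac{e_0}{\sqrt2}\notin F(T).$$
So $I-T$ is not demiclosed at zero. The same is true for the continuous quasi-nonexpansive selection $x\mapsto\rho(x)x/\|x\|$, extended by $0$ at the origin. Both mappings are allowed in Theorem 3.1 and excluded from Theorem 1.1.

Here, as in any Hilbert space with $h=\frac12\|\cdot\|^2$, Step 5 takes the form
$$b_{n,j}=\frac{b_n+c_j}2,\qquad t_{n,j}=\frac{t_n+\ell_j}2+\frac{\|b_n-c_j\|^2}{16}.$$
The method therefore moves to a midpoint exactly when some stored pair satisfies $\|b_n-c_j\|^2>8(t_n-\ell_j)$. For finite $\mathcal I$, one may use equal weights and
$$\lambda_n=\frac1{n+1},\qquad\chi_n=\lambda_n^2,\qquad M_n=\lfloor\log\log(n+15)\rfloor.$$

## 6. CONCLUSIONS

For regular Bregman functions and a nonempty solution set, the conclusion of [24, Theorem 3.1] can be reached with fixed-point closed mappings in place of demiclosed ones. Unlike the shrinking methods of [2, 3, 17, 19], our algorithm uses no projection onto accumulated constraints, and its memory may grow at any prescribed divergent rate. For deterministic span methods with arbitrary selections in an infinite-dimensional Hilbert space, unbounded memory is also necessary. The results concern convergence and storage, and we claim no rate of convergence.
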